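# Pattern Recovery Without Irrepresentability: One Convex Penalty for All Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for recovering the support, coloring or polyhedral pattern of a precision matrix with a fixed convex penalty assume an irrepresentability condition on the unknown matrix. We show that the choice of penalty can remove this condition. For any finite list of linear contrasts, we construct a convex penalty that depends on neither the data nor the sample size. In fixed dimension and under finite fourth moments, the penalized Gaussian likelihood then consistently recovers the signs of all contrasts at every precision matrix. The penalty is built from likelihood deviances, involves the diagonal and is not a norm. It can be evaluated by determinant maximization.

A variant uses upper bounds on the spectral norm and on the number $k$ of edges. For bounded spectral norm and nonzero contrasts bounded away from zero, it recovers off-diagonal patterns from $O(k\log p)$ sub-Gaussian observations. The exponent of $k$ is optimal: every data-independent penalty, convex or not, needs order $k^{1-\varepsilon}$ observations for some sub-Gaussian, non-Gaussian models of bounded degree and bounded condition number.

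## 1. Introduction

Penalized Gaussian likelihood is the standard way to find structure in a precision matrix. With the $\ell_1$ penalty it recovers the graph under an irrepresentability condition (Ravikumar et al., 2011). Without that condition it can fail on four variables, however large the sample (Meinshausen, 2008). Such conditions are essentially necessary for broad classes of convex regularizers (Zhao and Yu, 2006; Lee et al., 2015; Vaiter et al., 2018).

Graczyk et al. (2025) extended the theory to polyhedral atomic norms, whose patterns also describe ties and orderings among entries. They guarantee recovery when a generalized irrepresentability condition holds and the sample covariance is within a threshold $\delta$ of the truth. Both requirements depend on the penalty, and they propose designing the penalty to make $\delta$ as large as possible.

We study this design problem over all convex penalties, and ask for one penalty that serves every precision matrix. The difficulty is that irrepresentability involves the unknown Hessian $\Sigma^\ast\otimes\Sigma^\ast$. However, this Hessian is a function of the parameter being penalized. A penalty can therefore be aligned, near each $K$, with the Hessian that would apply if $K$ were true. We show that these local alignments fit together into a single convex function.

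### 1.1. Problem setup

Let $X$ be a centered random vector in $\mathbb R^p$ with positive definite covariance $\Sigma^\ast$, and put $K^\ast=(\Sigma^\ast)^{-1}$. From $n$ independent copies form $\hat\Sigma=n^{-1}\sum_iX^{(i)}(X^{(i)})^\top$. Write $\mathcal P$ for the positive definite cone in $\mathrm{Sym}(p)$, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $f(K)=-\log\det K$. The estimator is

$$
\hat K=\operatorname*{arg\,min}_{K\in\mathcal P}\big\{\langle\hat\Sigma,K\rangle+f(K)+\lambda\operatorname{pen}(K)\big\}.\tag{1.1}
$$

Fix a finite set $\mathcal A\subset\mathrm{Sym}(p)$ of *contrasts*, each of Frobenius norm one. The *pattern* of $K$ and its *pattern subspace* are

$$
\operatorname{patt}(K)=(\operatorname{sign}\langle a,K\rangle)_{a\in\mathcal A},\qquad
L(K)=\{H\in\mathrm{Sym}(p):\langle a,H\rangle=0\text{ whenever }\langle a,K\rangle=0\}.
$$

The aim is to have $\operatorname{patt}(\hat K)=\operatorname{patt}(K^\ast)$.

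### 1.2. Examples of patterns and scope

We list contrasts as linear forms, before normalization.

**Graphs.** The forms $K_{ij}$, $i>j$, give the signed support.

**Colored graphs.** Adding the differences $K_{ij}-K_{i'j'}$ and $K_{ii}-K_{jj}$ gives the edge and vertex colors of Højsgaard and Lauritzen (2008).

**SLOPE patterns.** The off-diagonal forms $K_{ij}$ and $K_{ij}\pm K_{i'j'}$ give signs, clusters of absolute values and their order.

**Polyhedral atomic norms.** If the dual ball has vertices $v_1,v_2,\dots$, take the forms given by the differences $v_i-v_j$. Their signs determine the subdifferential, and hence the pattern in the sense of Graczyk et al. (2025). This includes their skewed gauges.

In the first three examples $|\mathcal A|=O(p^4)$.

### 1.3. Contributions

*A universally consistent convex penalty.* For each $\mathcal A$ we give one convex penalty for which (1.1) is pattern consistent at every $K^\ast$, provided that $p$ is fixed, fourth moments are finite, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$ (Corollary 3.4). Evaluating it requires no search over patterns.

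*A deviation threshold with numerical constants.* Theorem 3.3 measures the covariance error in the Fisher norm. Its threshold depends on $K^\ast$ only through the relative size $\theta$ of the smallest nonzero contrast. If the penalty is tuned to $\theta$, the threshold has order $\theta$, which no estimator can improve in general.

*High-dimensional recovery.* For off-diagonal patterns that include the support, and given bounds on the spectral norm and on the number $k$ of edges, a convex variant tolerates entrywise errors of order $k^{-1/2}$ at fixed $\theta$ (Theorem 3.6).

*A limit on all penalties.* No data-independent penalty tolerates entrywise errors of order $k^{-1/2+\varepsilon}$ on all bounded-degree, well-conditioned models with strong edges. A corresponding sample-size bound holds over sub-Gaussian distributions (Theorem 3.8). Thus a convex penalty attains the best exponent of $k$ available to any penalty.

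### 1.4. Structure of the paper

Section 2 introduces the geometric tools. Section 3 defines the penalties, states the results and compares them with earlier work. Section 4 proves the recovery theorems, and Section 5 proves the lower bound. The remaining lemmas are proved in the Appendix.

## 2. Preliminaries

### 2.1. Fisher norms

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. For $K\in\mathcal P$, the Fisher norm and its dual are

$$
\|H\|_K=\|K^{-1/2}HK^{-1/2}\|_F,\qquad \|W\|_K^\ast=\|K^{1/2}WK^{1/2}\|_F .
$$

We have $\|H\|_F\le\|K\|\,\|H\|_K$. If $\|K-Q\|_Q\le\rho<1$, then

$$
(1-\rho)Q\preceq K\preceq(1+\rho)Q,\qquad (1-\rho)\|H\|_K\le\|H\|_Q\le(1+\rho)\|H\|_K.\tag{2.1}
$$

Given $K$ and a subspace $L$, write $H=H^\parallel+H^\perp$ for the decomposition that is orthogonal for $\|\cdot\|_K$, with $H^\parallel\in L$. Thus $\langle K^{-1}BK^{-1},H^\perp\rangle=0$ for all $B\in L$. One-sided directional derivatives are denoted by $g'(K;H)$.

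### 2.2. Separation

**Definition 2.1.** The *separation* $\theta(K)$ is the largest $\theta\in(0,1]$ such that $|\langle a,K\rangle|\ge\theta\|K\|$ for every $a\in\mathcal A$ with $\langle a,K\rangle\ne0$.

The separation is positive for every $K\in\mathcal P$ and is unchanged by rescaling $K$.

**Lemma 2.2.** *Let $0<w\le\theta(Q)$ and $\|K-Q\|_Q\le w/4$.*

1. *If $\langle a,Q\rangle\ne0$, then $\langle a,K\rangle$ has the same sign and $|\langle a,K\rangle|\ge\frac35w\|K\|$.*
2. *If $\langle a,Q\rangle=0$, then $|\langle a,K\rangle|\le\frac13w\|K\|$.*

*In particular $L(Q)\subset L(K)$. If also $K\in L(Q)$, the two patterns agree and $\theta(K)\ge w/2$.*

### 2.3. Deviance

Twice the Kullback–Leibler divergence between the centered Gaussian laws with precisions $K$ and $Q$ is

$$
D(K,Q)=\langle Q,K^{-1}\rangle-\log\det(QK^{-1})-p=\sum_i\big(y_i-\log(1+y_i)\big),
$$

where the $1+y_i$ are the eigenvalues of $K^{-1/2}QK^{-1/2}$. We use the inequality

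$$
y-\log(1+y)\ge \frac{y^2}{2(1+|y|)}.\tag{2.2}
$$

If $D(K,Q)\le1/12$, it gives $|y_i|\le1/2$, and then

$$
\|K-Q\|_K^2\le3D(K,Q),\qquad\|K-Q\|_Q^2\le12D(K,Q).\tag{2.3}
$$

For a subspace $L$ meeting $\mathcal P$, define the projection and the *root deviance*

$$
\pi_LK=\operatorname*{arg\,min}_{Q\in L\cap\mathcal P}D(K,Q),\qquad d_L(K)=D(K,\pi_LK)^{1/2}.
$$

The minimizer exists and is unique, since $D(K,\cdot)$ is strictly convex with compact sublevel sets. It is characterized by the likelihood equations $\langle(\pi_LK)^{-1}-K^{-1},B\rangle=0$ for $B\in L$. By the implicit function theorem it is smooth in $K$.

Substituting the likelihood equations into $D$ gives the classical Pythagorean identities (see Csiszár, 1975):

$$
D(K,Q)=d_L(K)^2+D(\pi_LK,Q),\qquad d_{L'}(K)^2=d_L(K)^2+d_{L'}(\pi_LK)^2.\tag{2.4}
$$

They hold for $Q\in L\cap\mathcal P$ and for subspaces $L'\subset L$ meeting $\mathcal P$.

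**Lemma 2.3.**

1. *If $K\in L\cap\mathcal P$, then as $t\downarrow0$,*
$$
\pi_L(K+tH)=K+tH^\parallel+O(t^2),\qquad d_L(K+tH)=t\|H^\perp\|_K/\sqrt2+o(t).
$$
2. *If $0<d_L(K)\le1/7$, then $d_L$ is smooth near $K$, and*
$$
|d_L'(K;H)|\le\|H\|_K,\qquad \nabla^2d_L(K)[H,H]\ge-12\|H\|_K^2 .
$$

## 3. Main results

### 3.1. The penalty

**Definition 3.1.** For a scale $w\in(0,1]$, let

$$
\psi_w(K)=\max\Big\{0,\ \sup_{Q\in\mathcal P:\ \theta(Q)\ge w}\big[w\,d_{L(Q)}(K)-16D(K,Q)\big]\Big\}.
$$

For a discrete probability measure $\mu$ on $(0,1]$, put

$$
\operatorname{pen}_\mu(K)=-\log\det K+\frac1{32}\int\psi_w(K)\,d\mu(w).\tag{3.1}
$$

The *universal penalty* is $\operatorname{pen}_{\mu_0}$, where $\mu_0$ gives mass $1/(j(j+1))$ to $2^{-j}$ for $j\ge1$.

The function $\psi_w$ has a kink along each pattern subspace, at the matrices with separation at least $w$. The log-determinant term makes the total convex.

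**Theorem 3.2.** *The function $\operatorname{pen}_\mu$ is finite and convex on $\mathcal P$. Each value $\psi_w(K)$ is obtained from two determinant-maximization programs of size polynomial in $p$ and $|\mathcal A|$. Evaluating $\operatorname{pen}_{\mu_0}$ to accuracy $\eta\le 1/2$ requires $O(\log(1/\eta))$ scales.*

### 3.2. Main theorem

Given $\mu$ and $\theta\in(0,1]$, set

$$
m=\int w\,d\mu(w),\qquad\tau=\int_{(0,\theta/4]}w\,d\mu(w).
$$

We call $\lambda$ *admissible* if

$$
0<\lambda\le\min\Big\{1,\ \frac{\theta}{2m},\ \frac{\tau}{20m^2}\Big\}.\tag{3.2}
$$

**Theorem 3.3.** *Let $K^\ast\in\mathcal P$ satisfy $\theta(K^\ast)\ge\theta$, and let $\lambda$ be admissible. If*

$$
\|\hat\Sigma-\Sigma^\ast\|^\ast_{K^\ast}\le\delta:=\frac{\lambda\tau}{256},
$$

*then (1.1) with the penalty $\operatorname{pen}_\mu$ has a unique solution, and*

$$
\operatorname{patt}(\hat K)=\operatorname{patt}(K^\ast),\qquad\Big\|\frac{\hat K}{1+\lambda}-K^\ast\Big\|_{K^\ast}\le\frac{\lambda m}4 .
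$$

For $\mu_0$ we have $m\le1/2$ and $\tau\ge\theta/(8\log_2^2(16/\theta))>0$. Hence all sufficiently small $\lambda$ are admissible, whatever $K^\ast$ is. Finite fourth moments give $\hat\Sigma-\Sigma^\ast=O_{\mathbb P}(n^{-1/2})$, so we obtain the following.

**Corollary 3.4 (Universal consistency).** *Fix $p$ and $\mathcal A$, use $\operatorname{pen}_{\mu_0}$, and let $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$. For every centered distribution with finite fourth moments and positive definite covariance, $\hat K\to K^\ast$ in probability and*

$$
\mathbb P\big(\operatorname{patt}(\hat K)=\operatorname{patt}(K^\ast)\big)\to1 .
$$

**Remark 3.5.** If $\mu$ is the point mass at $\theta/4$, then $\lambda=1/5$ is admissible and $\delta=\theta/5120$. This order is optimal among all estimators, already for signed supports. Indeed, for $\theta\le1/4$, the matrices $I$ and $K=I+\theta(e_1e_2^\top+e_2e_1^\top)$ have different patterns and separation at least $\theta$, while $\|K^{-1}-I\|_F\le2\theta$.

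For the universal penalty, $\lambda=\tau/5$ gives a threshold at least of order $\theta^2/\log^4(16/\theta)$. We do not know the best dependence on $\theta$ for a penalty that is not tuned to it.

### 3.3. Sparse specialization and finite sample theory

For Gaussian data the Fisher norm of $\hat\Sigma-\Sigma^\ast$ has order $p/\sqrt n$. To allow $p\gg n$ we strengthen the kinks in dense directions. Fix an integer $k\ge1$ and $M>0$, and let $\mathcal D=\{K\in\mathcal P:\|K\|\le M\}$.

Let $\rho_s(x)=s|x|-x^2/2$ for $|x|\le s$, and $\rho_s(x)=s^2/2$ otherwise. Define

$$
\chi(K)=\frac{16}{M^2}\sup_{s\ge0}\Big\{\sum_{i>j}\rho_s(K_{ij})-\frac{ks^2}2\Big\},\qquad
\nu_Q(K)=\frac1{2M\sqrt k}\sum_{i>j:\ Q_{ij}=0}|K_{ij}| .
$$

The function $\chi$ is a multiple of the gap between the squared $k$-support norm of Argyriou et al. (2012) and the squared Euclidean norm. On $\mathcal D$ put

$$
\omega_w(K)=\sup_{Q\in\mathcal D:\ \theta(Q)\ge w}\big[w\,\nu_Q(K)-16D(K,Q)\big],\qquad
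\psi^{k,M}_w=\max\{\psi_w,\chi,\omega_w\}.
$$

Let $\operatorname{pen}^{k,M}_\mu$ be (3.1) with $\psi_w^{k,M}$ in place of $\psi_w$, and $+\infty$ outside $\mathcal D$.

**Theorem 3.6.** *Suppose that the contrasts involve only off-diagonal entries and include all the forms $K_{ij}$, $i>j$. Then $\operatorname{pen}^{k,M}_\mu$ is convex, and it can be evaluated as in Theorem 3.2 with one more program per scale.*

*Let $K^\ast$ have at most $k$ edges, $\|K^\ast\|\le M/3$ and $\theta(K^\ast)\ge\theta$. If $\lambda$ is admissible and*

$$
\|\hat\Sigma-\Sigma^\ast\|_{\max}\le\delta:=\frac{\lambda\tau}{800M\sqrt k},
$$

*then (1.1) with this penalty has a unique solution, and $\operatorname{patt}(\hat K)=\operatorname{patt}(K^\ast)$.*

Suppose that each $X_j$ has sub-Gaussian norm at most $\kappa$. Then $\kappa^2\ge\Sigma_{jj}^\ast\ge3/M\ge\delta$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) and a union bound give

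$$
\mathbb P(\|\hat\Sigma-\Sigma^\ast\|_{\max}>\delta)\le2p^2\exp(-cn\delta^2/\kappa^4).
$$

**Corollary 3.7 (Sub-Gaussian recovery).** *Let $\mathcal A$, $K^\ast$ and $\lambda$ be as in Theorem 3.6, and let the coordinates of $X$ have sub-Gaussian norm at most $\kappa$. For a numerical constant $C$ and every $u>0$, the pattern is recovered with probability at least $1-2e^{-u}$ whenever*

$$
n\ge C\,\frac{\kappa^4M^2}{(\lambda\tau)^2}\,k\,(\log p+u).
$$

With the point mass of Remark 3.5, $\lambda\tau=\theta/20$.

### 3.4. A lower bound for all penalties

Let $F:\mathcal P\to\mathbb R\cup\{+\infty\}$ be any function. Say that $F$ *recovers the graph* of $K^\ast$ from $\hat\Sigma$ if $\langle\hat\Sigma,K\rangle+f(K)+F(K)$ has a minimizer and every minimizer has the support of $K^\ast$.

**Theorem 3.8.** *For each $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ with the following property. For all $p\ge k\ge C$ there are centered, finitely supported laws $P_+,P_-$ on $\mathbb R^p$ such that:*

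- *their sub-Gaussian norms are bounded by a numerical constant;*
- *their precision matrices $K_\pm=\Sigma_\pm^{-1}$ have spectrum in $[1/2,4]$, at most $k$ edges, degree at most $C$, and nonzero entries of modulus at least $1/C$.*

*Moreover, for every function $F$:*

1. *For one of the two signs there is $\hat\Sigma\in\mathcal P$ with $\|\hat\Sigma-\Sigma_\pm\|_{\max}\le Ck^{-(1-\varepsilon)/2}$ from which $F$ does not recover the graph of $K_\pm$.*
2. *For every $n$, under one of the two laws the probability of recovering the graph from $n$ observations is at most $\frac12+C\sqrt{n/k^{1-\varepsilon}}$.*

Here $F$ includes the tuning parameter. It may depend on $n$ and on the pair $(P_+,P_-)$, but not on the data. Part 2 makes no claim about Gaussian data.

### 3.5. Comparison with previous results

Under irrepresentability and bounds on the degree and row sums, Ravikumar et al. (2011) and Graczyk et al. (2025) obtain entrywise thresholds that do not shrink with $k$. Theorem 3.8 shows that no penalty extends such a threshold to all well-conditioned models of bounded degree. This obstruction concerns penalized likelihood specifically: thresholded CLIME (Cai et al., 2011) recovers the graphs of $K_\pm$ from $O(\log p)$ observations.

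Recent work weakens or changes the condition on $K^\ast$. Bogdan et al. (2025) obtain a weaker, scale-invariant irrepresentability condition for the nonconvex partial correlation lasso. Arenaza et al. (2026) analyze a spike-and-slab estimator under a different structural condition. Hejný et al. (2026) describe the limiting patterns of graphical SLOPE. Corollary 3.4 imposes no condition on $K^\ast$.

The established ways to avoid irrepresentability are data-dependent weights (Zou, 2006), thresholding, and folded concave penalties (Lam and Fan, 2009; Loh and Wainwright, 2017). The last is closest to our construction. A single $\psi_w$ plays the role of the minimax concave penalty of Zhang (2010). The idea that the curvature of the loss can absorb limited concavity appears in that paper and in Loh and Wainwright (2017). Indeed, up to a rescaling of $\hat K$, our estimator uses a weakly convex penalty with a convex total objective; see (4.1).

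A folded concave penalty acts like $\ell_1$ on entries far below its knot, so its shape must be tuned to the noise or the signal. The new property of $\psi_w$ is that a scale that is too coarse exerts no pull out of the true pattern subspace (Lemma 4.3). All scales can therefore be present at once. The construction was suggested by compatible tubular neighborhoods in stratification theory (Mather, 2012), with (2.4) supplying the compatibility.

## 4. Roadmap to the proofs

We use the primal-dual witness strategy of Wainwright (2009) and Ravikumar et al. (2011), expressed through directional derivatives. Lemmas 4.1, 4.2 and 4.4 are proved in the Appendix.

### 4.1. The basic bounds

**Lemma 4.1.** *The function $\psi_w$ is continuous, satisfies $\psi_w(cK)=\psi_w(K)$ for $c>0$, and takes values in $[0,w^2/64]$. If $\psi_w(K)>0$, the supremum is attained, and every maximizer $Q$ satisfies*

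$$
K\notin L(Q),\qquad D(K,Q)<w^2/256,\qquad\|K-Q\|_Q\le w/4 .
$$

**Lemma 4.2.** *The function $\psi_w+32f$ is convex, and $\psi_w'(K;H)\ge-3w\|H\|_K$.*

In particular $\psi_w$ is locally Lipschitz. Directional derivatives commute with integration against $\mu$, by monotone convergence of convex difference quotients.

The next lemma takes the place of the irrepresentability condition.

**Lemma 4.3.** *Let $K\in\mathcal P$, and decompose $H$ at $K$ with respect to $L=L(K)$.*

1. *For every $w$, we have $\psi_w'(K;H)\ge\psi_w'(K;H^\parallel)$.*
2. *If $w\le\theta(K)$, then $\psi_w$ vanishes near $K$ in $L$, and $\psi_w'(K;H)\ge w\|H^\perp\|_K/\sqrt2$.*

*Proof.* (1) Let $K'\in\mathcal P$ and $P=\pi_LK'$. We claim that

$$
\psi_w(K')\ge\psi_w(P)-16\,d_L(K')^2 .
$$

This is clear if $\psi_w(P)=0$. Otherwise let $Q$ be a maximizer for $P$. Lemmas 4.1 and 2.2 give $L(Q)\subset L(P)\subset L$. By (2.4),

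$$
d_{L(Q)}(K')\ge d_{L(Q)}(P),\qquad D(K',Q)=D(P,Q)+d_L(K')^2 .
$$

Using $Q$ in the definition of $\psi_w(K')$ proves the claim.

Now take $K'=K+tH$. By Lemma 2.3(1), $P=K+tH^\parallel+O(t^2)$ and $d_L(K')^2=O(t^2)$. Subtract $\psi_w(K)$, divide by $t$ and let $t\downarrow0$.

(2) Every $P\in L$ close to $K$ has $\theta(P)>w/2$. Suppose that $\psi_w(P)>0$, with maximizer $Q$. By Lemma 2.2(2), each contrast vanishing at $Q$ has modulus at most $w\|P\|/3$ at $P$, and so vanishes at $P$. Thus $P\in L(Q)$, contrary to Lemma 4.1.

Finally, the choice $Q=K$ gives $\psi_w(K+tH)\ge w\,d_L(K+tH)-O(t^2)$. Lemma 2.3(1) completes the proof. ∎

**Lemma 4.4.** *Let $\mathcal A$ be as in Theorem 3.6. On $\mathcal D$:*

1. *$\psi_w^{k,M}+32f$ is convex.*
2. *$\psi_w^{k,M}(K)=\psi_w(K)$ if $K$ has at most $k$ edges.*
3. *$0\le\psi_w^{k,M}-\chi\le w^2/64$. If $\omega_w(K)>\chi(K)$, then $\omega_w(K)$ is attained at some $Q$ with $D(K,Q)<w^2/256$.*

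### 4.2. The witness

Let $\lambda$ be admissible, and put

$$
\gamma=\frac{\lambda}{32(1+\lambda)}\in\Big[\frac\lambda{64},\frac\lambda{32}\Big],\qquad r=7\gamma m .
$$

By (3.2), $r\le\theta/8$ and $2r^2\le\gamma\tau/6$.

Replace $K$ by $(1+\lambda)K$ in (1.1). Since $\psi_w$ is invariant under rescaling, the objective becomes, up to a positive factor and an additive constant,

$$
J(K)=\langle\hat\Sigma,K\rangle+f(K)+\gamma\int\psi_w(K)\,d\mu(w).\tag{4.1}
$$

By Lemma 4.2, $J$ is strictly convex.

**Lemma 4.5.** *Let $\theta(K^\circ)\ge\theta/2$, $L=L(K^\circ)$ and $W=\hat\Sigma-(K^\circ)^{-1}$. Suppose that $|\langle W,B\rangle|\le\gamma m\|B\|_{K^\circ}$ for all $B\in L$. Then there is $\bar K$ with the pattern of $K^\circ$ such that $\|\bar K-K^\circ\|_{K^\circ}\le r$ and $\theta(\bar K)\ge\theta/4$. Moreover, for every $H$, decomposed at $\bar K$,*

$$
\langle\hat\Sigma-\bar K^{-1},H\rangle+\gamma\int_{(\theta/4,1]}\psi_w'(\bar K;H)\,d\mu(w)\ \ge\ \langle W,H^\perp\rangle-\frac{\gamma\tau}6\|H^\perp\|_{\bar K}.\tag{4.2}
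$$

*Proof.* Let $\Delta\in L$ have $\|\Delta\|_{K^\circ}=r\le1/8$. Diagonalization gives

$$
\langle(K^\circ)^{-1}-(K^\circ+\Delta)^{-1},\Delta\rangle\ge \frac{r^2}{1+r}.
$$

By Lemma 4.2 and (2.1),

$$
J'(K^\circ+\Delta;\Delta)\ge\frac{r^2}{1+r}-\gamma mr-\frac{3\gamma mr}{1-r}\ge\gamma mr\Big(\frac{56}9-1-\frac{24}7\Big)>0 .
$$

So $J$ increases along every ray in $L$ from $K^\circ$ beyond distance $r$. Its minimizer $\bar K$ on the closed ball of radius $r$ in $L$ therefore minimizes it on all of $L\cap\mathcal P$. Lemma 2.2 with $w=\theta/2$ gives the pattern and separation of $\bar K$.

Optimality gives $J'(\bar K;H^\parallel)\ge0$. By Lemma 4.3(2), the scales $w\le\theta/4$ contribute zero to this derivative. Lemma 4.3(1) then shows that the left side of (4.2) is at least $\langle\hat\Sigma-\bar K^{-1},H^\perp\rangle$.

Put $\Delta=\bar K-K^\circ$ and $\rho=\|\Delta\|_{\bar K}\le8r/7$. The Neumann series for $(\bar K-\Delta)^{-1}$ gives

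$$
\hat\Sigma-\bar K^{-1}=W+\bar K^{-1}\Delta\bar K^{-1}+R,\qquad\|R\|^\ast_{\bar K}\le\frac{\rho^2}{1-\rho}\le2r^2\le\frac{\gamma\tau}6 .
$$

The middle term annihilates $H^\perp$, because $\Delta\in L$. This proves (4.2). ∎

### 4.3. Proofs of the main results

*Proof of Theorem 3.2.* Finiteness and convexity follow from Lemmas 4.1 and 4.2.

To evaluate $\psi_w(K)$, put $\sigma_a=\operatorname{sign}\langle a,K\rangle$ if $|\langle a,K\rangle|>w\|K\|/2$, and $\sigma_a=0$ otherwise. Let $L_\sigma$ be the common kernel of the contrasts with $\sigma_a=0$, and let

$$
C_{\sigma,w}=\{Q\in L_\sigma\cap\mathcal P:\ \sigma_a\langle a,Q\rangle\ge w\|Q\|\text{ whenever }\sigma_a\ne0\}.\tag{4.3}
$$

If $\psi_w(K)>0$, Lemmas 4.1 and 2.2 show that every maximizer has pattern $\sigma$. Hence

$$
\psi_w(K)=\max\Big\{0,\ w\,d_{L_\sigma}(K)-16\min_{Q\in C_{\sigma,w}}D(K,Q)\Big\},
$$

with value zero if $C_{\sigma,w}$ is empty. Both minimizations have objective $\langle Q,K^{-1}\rangle-\log\det Q$. The constraints in (4.3) can be written as $Q\preceq sI$ and $\sigma_a\langle a,Q\rangle\ge ws$, with an auxiliary variable $s$. The bound $\psi_w\le w^2/64$ controls the omitted scales. ∎

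*Proof of Theorem 3.3.* We have $\delta\le\gamma\tau/4\le\gamma m$, so Lemma 4.5 applies with $K^\circ=K^\ast$. By (2.1),

$$
|\langle W,H^\perp\rangle|\le\tfrac9{32}\gamma\tau\|H^\perp\|_{\bar K}.
$$

Add the scales $w\le\theta/4$ to (4.2), using Lemma 4.3(2). For every $H$ this gives

$$
J'(\bar K;H)\ge\gamma\tau\Big(\frac1{\sqrt2}-\frac9{32}-\frac16\Big)\|H^\perp\|_{\bar K}\ge0 .
$$

Thus $\bar K$ is the unique minimizer of $J$ on $\mathcal P$, and $\hat K=(1+\lambda)\bar K$. The error bound follows from $r\le\lambda m/4$. ∎

*Proof of Theorem 3.6.* Convexity follows from Lemma 4.4(1). By Lemma 4.4(3), (2.3) and Lemma 2.2, evaluating $\max\{\chi,\omega_w\}$ requires only the minimum of $D(K,\cdot)$ on $C_{\sigma,w}\cap\mathcal D$, for the same $\sigma$ as above. At small scales, $\psi_w^{k,M}$ may be replaced by $\chi$ with error at most $w^2/64$. Computing $\chi$ means maximizing a piecewise quadratic function of one variable.

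*Reference matrix.* Obtain $K^\circ$ from $K^\ast$ by replacing $K^\ast_{ii}$ with $1/\hat\Sigma_{ii}$ at every isolated vertex. Since $\Sigma^\ast_{ii}\ge3/M$ and $\delta\le1/(800M)$, we have $K^\circ\in\mathcal P$ and $\|K^\circ\|\le1.001\|K^\ast\|$. The contrasts are unchanged, so $K^\circ$ has the pattern of $K^\ast$ and $\theta(K^\circ)\ge\theta/2$.

The matrix $W=\hat\Sigma-(K^\circ)^{-1}$ has $\|W\|_{\max}\le\delta$, and its diagonal vanishes at isolated vertices. Write $W=W_0+W_1$, where $W_0$ is its restriction to the support of $K^\ast$. Then $W_0$ has at most $4k$ nonzero entries, so $\|W_0\|_F\le2\sqrt k\,\delta$. Also, $W_1$ annihilates $L=L(K^\ast)$. Therefore, for $B\in L$,

$$
|\langle W,B\rangle|\le M\sqrt k\,\delta\,\|B\|_{K^\circ}\le\gamma m\|B\|_{K^\circ}.
$$

Lemma 4.5 gives a matrix $\bar K$, and $\|\bar K\|<M/2$ by (2.1). Thus $\tilde K=(1+\lambda)\bar K$ is interior to $\mathcal D$.

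*Optimality.* The rescaled objective $\bar J$ is (4.1) with $\psi_w$ replaced by $\bar\psi_w(K)=\psi_w^{k,M}((1+\lambda)K)$. We have $\bar\psi_w\ge\psi_w$, with equality at $\bar K$ by Lemma 4.4(2). Hence $\bar\psi_w'(\bar K;H)\ge\psi_w'(\bar K;H)$ for all $w$.

For $w\le\theta/4$ we have $\bar\psi_w(\bar K)=0$. Lemma 4.3(2), together with the choice $Q=\tilde K$ in $\omega_w$, gives

$$
\bar\psi_w'(\bar K;H)\ge wN(H),\qquad N(H):=\max\{\|H^\perp\|_{\bar K}/\sqrt2,\ \nu_{K^\ast}(H)\}.
$$

The matrices $H$ and $H^\perp$ agree off the support of $K^\ast$. So

$$
|\langle W,H^\perp\rangle|\le M\sqrt k\,\delta\,\big(\|H^\perp\|_{\bar K}+4\nu_{K^\ast}(H)\big)\le6M\sqrt k\,\delta\,N(H)\le\tfrac12\gamma\tau N(H).
$$

Combining these bounds with (4.2) gives

$$
\bar J'(\bar K;H)\ge\gamma\tau\Big(1-\frac12-\frac{\sqrt2}6\Big)N(H)\ge0 .
$$

By strict convexity, $\hat K=\tilde K$. ∎

## 5. Proof of the lower bound

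If the solution of (1.1) is supported on a set of positions, then it is determined by the entries of $\hat\Sigma$ at those positions. We construct two models with different graphs whose covariances almost agree on the union of their supports.

### 5.1. A sparse cancellation

**Lemma 5.1.** *Let $q\ge65^4$ be a power of two and let $h\ge1$ be an integer. There are symmetric matrices $A,B$, with orders summing to at most $10q^h$, and a rectangular matrix $Z$, such that:*

1. *Each has at most $4q+1$ nonzero entries per row and column.*
2. *$\|A-I\|\le3/8$, $\|B-I\|\le3/8$ and $1\le\|Z\|\le65$.*
3. *On a set $\Lambda$ of positions, $Z$ has a common value $\zeta$ with $|\zeta|\le(65^2/\sqrt q)^h$. The product $AZB$ vanishes on $\operatorname{supp}Z\setminus\Lambda$.*

*Proof.* Let $G$ consist of $q$ nonconstant rows of the Sylvester–Hadamard matrix of order $2q$. Each row has $q$ entries equal to $1$, and $\|G\|=\sqrt{2q}$. Take the rooted $q$-ary tree of depth $h$, and write $ti$ for the $i$th child of $t$.

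Index $A$ by $u_t$ for all nodes, and by $\alpha_{t,i}$, $i\le q$, for internal nodes. Index $B$ likewise by $v_t$ and $\beta_{t,j}$, $j\le2q$. Both matrices have unit diagonal. Up to symmetry, their other nonzero entries are

$$
A(u_t,\alpha_{t,i})=B(v_t,\beta_{t,j})=\frac1{8\sqrt q},\qquad A(\alpha_{t,i},u_{ti})=\frac18,\qquad B(\beta_{t,j},v_{ti})=\frac{G_{ij}}{8\sqrt q}.
$$

Each of these four families is a direct sum of blocks of norm at most $\sqrt2/8$. This proves the bounds on $A$ and $B$.

Let $z_{-1}=0$, $z_0=1$ and $z_{j+1}=-64z_j-z_{j-1}$, so that $|z_j|\le65^j$. For $t$ at depth $\ell$, put

$$
Z(u_t,v_t)=z_{2\ell}\,q^{-\ell/2},\qquad Z(\alpha_{t,i},\beta_{t,j})=z_{2\ell+1}\,q^{-\ell/2-1}\quad\text{if }G_{ij}=1 .
$$

All other entries are zero. Then $Z$ is a direct sum of blocks of Frobenius norm at most $65$, and its root entry is $1$.

For an internal node $t$, and for $G_{ij}=1$, multiplication gives

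$$
\begin{aligned}
(AZB)(u_t,v_t)&=q^{-\ell/2}\Big(z_{2\ell}+\frac{z_{2\ell-1}+z_{2\ell+1}}{64}\Big)=0,\\
(AZB)(\alpha_{t,i},\beta_{t,j})&=q^{-\ell/2-1}\Big(z_{2\ell+1}+\frac{z_{2\ell}+z_{2\ell+2}}{64}\Big)=0 .
\end{aligned}
$$

Take $\Lambda=\{(u_t,v_t):t\text{ is a leaf}\}$. The bounds on order and sparsity follow by counting. ∎

### 5.2. Proof of Theorem 3.8

Fix a power of two $q$ with $q^\varepsilon\ge65^4$. Then $|\zeta|\le q^{-h(1-\varepsilon)/2}$. Below, $\eta>0$ is sufficiently small in terms of $q$ alone.

*Step 1: two covariances that almost agree on the edges.* Put $Y=AZB$ and

$$
\Omega_\pm=\begin{pmatrix}A+\eta^2AZBZ^\top A&\pm\eta Y\\ \pm\eta Y^\top&B\end{pmatrix}.
$$

Direct multiplication shows that

$$
\Omega_\pm^{-1}=\begin{pmatrix}A^{-1}&\mp\eta Z\\ \mp\eta Z^\top&B^{-1}+\eta^2Z^\top AZ\end{pmatrix}.
$$

The matrices $\Omega_\pm$ have spectrum in $[1/2,2]$, and their entries have equal moduli. Their common support $U$ has at most $d_0=d_0(q)$ positions per row. By Lemma 5.1(3), the two inverses agree on $U$ except at $\Lambda$ and its transpose.

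Since $1/4\le\|Y\|\le d_0\|Y\|_{\max}$, there is a position $e$ with $|Y_e|\ge1/(4d_0)$.

*Step 2: different graphs with strong edges.* Define a symmetric matrix $T$ supported on $U$. Put $T_{ii}=3$ and $T_e=\eta Y_e$. At every other position of $U$, put $T_{ij}=2\eta$ if $|(\Omega_+)_{ij}|<\eta$, and $T_{ij}=0$ otherwise. The spectrum of $T$ lies in $[2,4]$. Set

$$
O=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix},\qquad
K_\pm=O(\Omega_\pm\oplus T)O^\top=\frac12\begin{pmatrix}\Omega_\pm+T&\Omega_\pm-T\\ \Omega_\pm-T&\Omega_\pm+T\end{pmatrix}.
$$

These matrices have spectrum in $[1/2,4]$ and are supported on the union $\tilde U$ of the four copies of $U$. Every nonzero entry has modulus at least $\eta/(4d_0)$. At the copies of $e$, the matrix $K_+$ vanishes only in the off-diagonal blocks, and $K_-$ only in the diagonal blocks. So their graphs differ.

Their order and number of edges are at most $C_1q^h$, where $C_1=C_1(q)$. Take the largest $h$ with $C_1q^h\le k$. Then $|\zeta|\le C_2(q)\,k^{-(1-\varepsilon)/2}$. To reach dimension $p$, append independent uniform signs as isolated coordinates and add their diagonal positions to $\tilde U$. They play no further role.

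*Step 3: recovery depends only on $\hat\Sigma_{\tilde U}$.* Suppose that $F$ recovers either graph from $\hat\Sigma$. The minimizers are then supported on $\tilde U$, so they are exactly the minimizers of the problem restricted to such matrices. The restricted problem depends only on $\hat\Sigma_{\tilde U}$. Hence no value of $\hat\Sigma_{\tilde U}$ is compatible with recovery of both graphs.

For part 1, consider two inputs. The first is $\Sigma_+$. The second is $\Sigma_-$ with its entries on $\tilde U$ replaced by those of $\Sigma_+$. It differs from $\Sigma_-$ by at most $\eta|\zeta|$ in each entry, and in at most $2d_0$ entries per row, so it is positive definite. The two inputs agree on $\tilde U$, so recovery fails for at least one of them.

*Step 4: the distributions.* Regard the positions in $\operatorname{supp}Z$ as pairs of indices of $\Omega_\pm$. By greedy coloring, partition them into $b=b(q)$ classes, some possibly empty, such that:

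- distinct pairs in one class share no index and are not joined by a position of $U$;
- no class mixes pairs in $\Lambda$ with other pairs.

For a class $\mathcal C$, define a random vector $V$ by

$$
V_i=\xi_{ij},\qquad V_j=\xi_{ij}s_{ij}\qquad\text{for }(i,j)\in\mathcal C,
$$

with all other coordinates zero. The $\xi_{ij}$ are independent uniform signs. Independently of them, the signs $s_{ij}$ have mean $\mp8b\eta Z_{ij}$ under $P_\pm$. These means have modulus at most $1/2$ for small $\eta$. In a class contained in $\Lambda$, use one common sign $s$ for all pairs. In the other classes, use independent signs.

Let $I_{\mathcal C}$ be the coordinate projection onto the indices used by $\mathcal C$, and put

$$
\Sigma_0=\frac{\Sigma_++\Sigma_-}2\succeq\frac I4,\qquad E=\frac1{8b}\,O\Big(\Big(\sum_{\mathcal C}I_{\mathcal C}\Big)\oplus0\Big)O^\top\preceq\frac I8 .
$$

With probability $1/2$, choose a class uniformly and set $X=\frac12O\binom V0$. Otherwise set $X=(2(\Sigma_0-E))^{1/2}\xi'$, where $\xi'$ is a vector of independent uniform signs. Then $X$ is centered, with covariance

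$$
\Sigma_0\mp\eta\,O\left(\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}\oplus0\right)O^\top=\Sigma_\pm .
$$

Given the branch, the class and the signs $s_{ij}$, the vector $X$ is the image of independent uniform signs under a linear map of norm at most $2$. This gives the sub-Gaussian bound.

In the first branch, $(XX^\top)_{\tilde U}$ is determined by $(VV^\top)_U$. The diagonal of $VV^\top$ is determined by the class. Its only nonzero off-diagonal entries on $U$ are at pairs in $\Lambda$, where they equal $s$.

Consequently $\hat\Sigma_{\tilde U}$ is a function of $n$ independent signs with mean $\mp8b\eta\zeta$, and of independent randomness that has the same law under $P_+$ and $P_-$. For $|x|\le1/2$, the Kullback–Leibler divergence between signs with means $x$ and $-x$ is at most $4x^2$. By Pinsker's inequality, the two laws of $\hat\Sigma_{\tilde U}$ are within $\sqrt{2n}\,|\zeta|$ in total variation.

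By Step 3, the two recovery probabilities sum to at most $1+\sqrt{2n}\,|\zeta|$. This proves part 2. ∎

## Appendix A. Proofs

### A.1. Proofs from Section 2

*Proof of Lemma 2.2.* We have $|\langle a,K-Q\rangle|\le\|K-Q\|_F\le w\|Q\|/4$. By (2.1), $\frac34\|Q\|\le\|K\|\le\frac54\|Q\|$. A contrast that is nonzero at $Q$ has modulus at least $w\|Q\|$ there. All the claims follow. ∎

*Proof of Lemma 2.3.* (1) Differentiate the likelihood equations at $t=0$. The derivative $\dot P\in L$ of the projection satisfies $\langle K^{-1}(\dot P-H)K^{-1},B\rangle=0$ for all $B\in L$. Hence $\dot P=H^\parallel$. The second-order expansion of $D$ then gives

$$
d_L(K+tH)^2=\tfrac12t^2\|H^\perp\|_K^2+o(t^2).
$$

(2) Apply the congruence by $K^{-1/2}$ to all matrices and to $L$. We may thus assume that $K=I$ and $\|H\|_F=1$. Write

$$
g=d_L^2,\qquad P=\pi_LI=I+Y,\qquad y=\|Y\|_F,\qquad v=\|H^\perp\|_F .
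$$

By (2.3), $y\le\sqrt{3g}\le1/4$.

The function $g(I+tH)$ is the minimum over $Q\in L\cap\mathcal P$ of

$$
\langle Q,(I+tH)^{-1}\rangle-\log\det Q+\log\det(I+tH)-p .
$$

Differentiating this nondegenerate minimum at $t=0$ gives

$$
g'=-\langle Y,H\rangle,\qquad g''=2\langle P,H^2\rangle-1-\max_{B\in L}\big\{2\langle B,H\rangle-\|B\|_P^2\big\}.
$$

The first identity gives $|d_L'|\le y/(2\sqrt g)\le1$. Since $\|B\|_P\ge\|B\|_F/(1+y)$, the second gives

$$
g''\ge1-2y-(1+y)^2(1-v^2)\ge v^2-5y .
$$

The likelihood equations say that $P^{-1}-I=-Y+Y^2P^{-1}$ is orthogonal to $L$. Hence $\|Y^\parallel\|_F\le2y^2$, and $|g'|\le y(v+2y)$. By (2.2), $2g\ge y^2/(1+y)$. Therefore

$$
\frac{(g')^2}{2g}\le(1+y)(v+2y)^2\le v^2+8y .
$$

Combining the bounds,

$$
d_L''=\frac1{2\sqrt g}\Big(g''-\frac{(g')^2}{2g}\Big)\ge-\frac{13y}{2\sqrt g}\ge-\frac{13\sqrt3}2>-12 .
$$
∎

### A.2. Proofs from Section 4

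We use two elementary facts.

**(a) A convexity criterion.** Let $\phi$ be continuous on a convex set. Suppose that near every point there is a convex minorant of $\phi$ that equals $\phi$ at that point. Then $\phi$ is convex.

To see this, restrict $\phi$ to a segment and subtract the affine interpolant of its endpoint values. If the maximum were positive, take the leftmost maximizer. The convex minorant has a local maximum there, so it is locally constant. Then $\phi$ also attains its maximum further left, a contradiction.

**(b) Derivatives of $D$.** If $D(K,Q)<w^2/256$ with $w\le1$, the derivatives of $D$ in its first argument satisfy, for $H\ne0$,

$$
16\,|D'[H]|\le\sqrt3\,w\|H\|_K,\qquad16\,D''[H,H]<20\|H\|_K^2.\tag{A.1}
$$

Indeed, after normalizing to $K=I$, they equal $\langle I-Q,H\rangle$ and $2\langle Q,H^2\rangle-\|H\|_F^2$. By (2.3), $\|Q-I\|_F\le\sqrt3w/16$.

*Proof of Lemma 4.1.* The set $\{Q:\theta(Q)\ge w\}$ is a finite union of sets $C_{\sigma,w}$ as in (4.3), each closed in $\mathcal P$. On each nonempty one, $D(K,\cdot)$ attains its minimum. This minimum equals $\log\det K$ plus a finite concave function of $K^{-1}$, so it is continuous in $K$. This proves continuity and attainment. Invariance under rescaling follows from that of $D$ and $\theta$.

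Since $d_{L(Q)}(K)\le\sqrt{D(K,Q)}$, the expression in the supremum is at most $w\sqrt D-16D\le w^2/64$. It can be positive only if $d_{L(Q)}(K)>0$ and $D<w^2/256$. The last bound follows from (2.3). ∎

*Proof of Lemma 4.2.* If $\psi_w(K)=0$, the zero function is a minorant of $\psi_w$ that agrees with it at $K$.

Otherwise let $Q$ be a maximizer, and put $g=w\,d_{L(Q)}-16D(\cdot,Q)$. This is a minorant of $\psi_w$ with $g(K)=\psi_w(K)$. We have $0<d_{L(Q)}(K)<1/16$. By Lemma 2.3(2) and (A.1), $g$ is smooth near $K$, and for $H\ne0$,

$$
|g'(K;H)|\le3w\|H\|_K,\qquad\nabla^2g(K)[H,H]>-32\|H\|_K^2 .
$$

Since $\nabla^2f(K)[H,H]=\|H\|_K^2$, the function $g+32f$ is convex near $K$. Criterion (a) gives convexity. In both cases, the minorant gives the lower bound on $\psi_w'(K;H)$. ∎

*Proof of Lemma 4.4.* We first record properties of $\chi$. Taking $s=0$ shows that $\chi\ge0$, and $\rho_s(x)\le s|x|$ shows that $\chi$ is finite. Since $\rho_s\le s^2/2$, it vanishes on matrices with at most $k$ edges.

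The function $\rho_s(x)+x^2/2$ is convex, so $\chi+8M^{-2}\sum_{i>j}K_{ij}^2$ is convex. In particular $\chi$ is continuous. On $\mathcal D$ we have $\nabla^2f[H,H]\ge\|H\|_F^2/M^2$. Hence $\chi+32f$ is convex on $\mathcal D$. The same Hessian bound gives

$$
D(K,Q)\ge\frac{\|K-Q\|_F^2}{2M^2}\qquad\text{for }K,Q\in\mathcal D .
$$

Continuity of $\omega_w$, and attainment of its supremum, follow as in Lemma 4.1. If there is no eligible $Q$, this term can be omitted.

(3) Use $\rho_s(x)\ge s|x|-x^2/2$ at the positions where $Q_{ij}=0$, and $\rho_s\ge0$ elsewhere. Optimizing over $s$ gives

$$
\chi(K)\ge32\nu_Q(K)^2-\frac4{M^2}\|K-Q\|_F^2\ge32\nu_Q(K)^2-8D(K,Q).
$$

Therefore

$$
w\nu_Q(K)-16D(K,Q)-\chi(K)\le\frac{w^2}{128}-8D(K,Q).
$$

Together with $\psi_w\le w^2/64$, this proves both claims.

(1) Apply criterion (a). Where the maximum equals $\psi_w$ or $\chi$, use that function as the minorant. Otherwise $\omega_w(K)>\chi(K)$, and we use $w\nu_Q-16D(\cdot,Q)$ for a maximizer $Q$. The function $\nu_Q$ is convex. By part (3) and (A.1), $32f-16D(\cdot,Q)$ is convex near $K$.

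(2) Here $\chi(K)=0$, so we may assume that $\omega_w(K)>0$. Let $Q$ be a maximizer and $P=\pi_{L(Q)}K$. Then $P_{ij}=0$ whenever $i>j$ and $Q_{ij}=0$. By part (3), $D(K,P)<1/256$. Since $K$ has at most $k$ edges, the Cauchy–Schwarz inequality and (2.3) give

$$
\nu_Q(K)\le\frac{\|K-P\|_F}{2\sqrt2\,M}\le\frac{\|K-P\|_K}{2\sqrt2}\le d_{L(Q)}(K).
$$

Thus $\omega_w(K)\le\psi_w(K)$. ∎
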